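# The Exact Price of Sparse Perturbations in Stochastic Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic zeroth-order (SZO) methods are often run with a mask that leaves a fraction $\alpha$ of the $n$ weights unperturbed in each step. With dense Gaussian perturbations, SZO is stochastic gradient descent on a smoothed objective. Masks destroy this property, even if they are redrawn in every step. We determine the resulting loss of accuracy for small learning rates and large $n$, including the constant. For convex $G$-Lipschitz objectives and initial distance $R$ to a minimizer, the worst-case error is $\alpha GR$. For convex $L$-smooth objectives and smoothing parameter $\mu$, it is $\alpha L\mu\sqrt{n/(2\pi)}\,R$. For nonconvex $G$-Lipschitz objectives, the worst-case norm of the smoothed gradient is $\sqrt\alpha\,G$. Independent Bernoulli masks attain all three values, and no masking strategy does better, even if it is adaptive and knows the objective. Furthermore, we show that the convex error disappears if masked entries of the perturbation are frozen instead of being set to zero.

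## 1 Introduction

SZO methods minimize a function by comparing its values at randomly perturbed points. For dense Gaussian perturbations, the expected update is exactly the gradient of a smoothed objective [10]. A convex objective can therefore be minimized up to the smoothing error, however sharply it bends, by taking a small learning rate and enough steps.

Ohta et al. [11] propose to multiply the perturbation by a sparse mask, and reach a sparsity above 98% in their experiments. Their analysis is meant to cover arbitrary masks, and it identifies the expected update with the gradient of a sparsely smoothed objective (their Lemma 2). For a fixed mask, this identity holds only in the perturbed coordinates. The obvious remedy is to keep changing the mask so that every weight gets its turn. For quadratic objectives, random masks then give an unbiased gradient estimate up to a scalar factor.

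We ask what happens beyond quadratics: *if a fraction $\alpha$ of the weights must be left out of every perturbation, what accuracy can the best masking strategy guarantee?*

For convex Lipschitz objectives, the answer is that the relative error equals the sparsity. The starting point has error at most $GR$, and the best guarantee for sparse SZO is $\alpha GR$. The upper bound rests on the observation that a perturbed coordinate reports the *mean* of a random partial derivative, while an unperturbed coordinate sits at its *median*. The same observation gives the exact constant for smooth convex objectives. It depends on convexity, and without convexity the factor $\alpha$ grows to $\sqrt\alpha$. Each lower bound is a single deterministic function that defeats all masking strategies at once.

Our results are worst-case statements about the two-sided update used in the experiments of [11], with masked weights frozen. They do not apply to arbitrary algorithms that make sparse queries, and we make no claim about particular neural networks.

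## 2 Related Work

Finite differences along single coordinates go back to [8]. It is classical that they need not produce a subgradient at a kink [5], and that coordinatewise minimization can stall on a nonsmooth convex function [16]. Convergent methods for nonsmooth objectives add a dense random shift [3,4] or use rotation-invariant directions [10,14]. These works describe the two extremes of one perturbed coordinate and all coordinates. To our knowledge, the attainable accuracy between them has not been determined, even up to a constant factor.

After [11], masked perturbations were used for hard-thresholding [15] and for fine-tuning language models [9,12]. The closest analysis is [12], which finds that Bernoulli, block and low-rank perturbations have comparable convergence rates on smooth objectives when $\mu$ is small enough. That work gives upper bounds. We show how small $\mu$ has to be for masks, and that no choice of $\mu$ suffices uniformly over Lipschitz objectives once the learning rate is small.

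In [7], gradient oracles with bounded bias are distinguished from oracles that are unbiased for a nearby function. The lower bounds there use adversarially designed oracles, whereas ours hold for the actual SZO estimator. Our proofs borrow the mean–median inequality of [6], the variational formula of [13] for sums of largest entries, and the Lipschitz extension of [17].

## 3 Sparse Perturbations with Changing Masks

The objective is $f(w)=\mathbb E_x[F(w,x)]$ on $\mathbb R^n$, where each $F(\cdot,x)$ is $G$-Lipschitz in the Euclidean norm. We call $f$ *$L$-smooth* if its gradient is $L$-Lipschitz. If $f$ is convex but not differentiable, $\nabla f=(\partial_if)_i$ denotes the subgradient of least norm.

For a mask $m\in\{0,1\}^n$ with $|m|$ ones and $u\sim\mathcal N(0,I)$, put $\bar u=m\odot u$. Sparse SZO with learning rate $h>0$ and smoothing parameter $\mu>0$ iterates

$$
w^{(t+1)}=w^{(t)}-h\,g(w^{(t)}),\qquad g(w)=\frac{F(w+\mu\bar u,x)-F(w-\mu\bar u,x)}{2\mu}\,\bar u, \tag{1}
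$$

where $u$ and $x$ are drawn afresh after the mask is chosen. All our bounds for (1) also hold, by Jensen's inequality, if $g$ is averaged over several perturbations with the same mask.

Fix a sparsity $\alpha\in(0,1)$ and let $\rho=1-\alpha$.

**Definition 1.** A masking strategy is *$\alpha$-sparse* if in every iteration it selects $p\in[0,1]^n$ with $\sum_ip_i\le\rho n$ and then draws independent $m_i\sim\mathrm{Bernoulli}(p_i)$. The selection may be randomized and may depend on the entire past and on $f$. *Bernoulli masks* are the strategy $p_1=\dots=p_n=\rho$.

Taking $p\in\{0,1\}^n$ covers every rule that picks a mask with at most $\rho n$ ones, for example by weight magnitude, by heldout performance, or by cycling through blocks.

We define the smoothed objective as

$$
f_\mu(w)=\mathbb E[f(w+\mu\bar u)],
$$

with the expectation over $u$ and a Bernoulli mask. We write $\nabla f_\mu(w)=\mathbb E[\nabla f(w+\mu\bar u)]$. This is the gradient of $f_\mu$ if $f$ is smooth, and a subgradient if $f$ is convex.

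## 4 Error Analysis for Sparse SZO Optimization

This section states the results and explains them. All proofs are in the appendix. The first lemma collects standard consequences of Gaussian calculus.

**Lemma 1.** *For every $w$, every mask $m$, and $0\le\lambda\le1/4$,*

$$
\begin{aligned}
\mathbb E[g_i\mid m]&=m_i\,\mathbb E[\partial_if(w+\mu\bar u)\mid m],\\
\mathbb E[\|g\|^2\mid m]&\le(2|m|+4)G^2,\\
\mathbb E[e^{-\lambda g_i/G}\mid m]&\le1-\lambda\,\mathbb E[g_i\mid m]/G+16\lambda^2 .
\end{aligned}
$$

For Bernoulli masks, the second moment is thus at most $V:=(2\rho n+4)G^2$.

The first identity shows where the bias arises. The update sees $\partial_if$ only when coordinate $i$ is itself perturbed, while $\nabla f_\mu$ also averages over the cases where it is not. For convex $f$, the derivative $\partial_if$ is monotone in $\bar u_i$. Its value at $\bar u_i=0$ is therefore a median of its values at a Gaussian $\bar u_i$, and a median lies within one standard deviation of the mean. This leads to our main lemma.

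**Lemma 2.** *With Bernoulli masks, the following hold at every $w$.*

*(a) If $f$ is convex, then $\|\nabla f_\mu-(1+\alpha)\,\mathbb Eg\|\le\alpha G$.*

*(b) If $f$ is convex and $L$-smooth, then $\|\nabla f_\mu-\rho^{-1}\mathbb Eg\|\le\alpha L\mu\sqrt{n/(2\pi)}$.*

*(c) If $f$ is smooth, then $\|\nabla f_\mu-\mathbb Eg\|\le\sqrt\alpha\,G$.*

We treat the two convex cases together by setting

$$
(\Gamma,\kappa)=(G,\;1+\alpha)\ \text{ in case (a)},\qquad(\Gamma,\kappa)=\big(L\mu\sqrt{n/(2\pi)},\;1/\rho\big)\ \text{ in case (b)}.
$$

**Theorem 1.** *In case (a) or (b), let $w^\star$ be a minimizer with $\|w^{(0)}-w^\star\|\le R$. With Bernoulli masks,*

$$
\min_{t<T}\mathbb E f(w^{(t)})-f(w^\star)\;\le\;\alpha\Gamma R+2\Gamma\mu\sqrt n+\frac\kappa2\Big(\frac{R^2}{hT}+hV\Big).
$$

The last two terms are the usual smoothing and optimization errors. The first term is the price of the mask.

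To see why it is real, consider the sum of the $\rho n/2$ largest weights at the origin. Raising all weights together increases it at a rate of $\rho/2$ per weight. After a sparse perturbation, however, the largest weights are essentially those that were pushed upward. Each perturbed weight is among them with probability about $1/2$, and so reports the derivative $1/2$. Now subtract $\frac12\sum_iw_i$. The expected update nearly vanishes and the partial derivatives are $\pm1/2$, but a slope of $\alpha/2$ per weight remains. The next theorem turns this example into a barrier for every strategy.

**Theorem 2.** *Let $0<\gamma<\alpha$. There are $C$ and $n_0$, depending only on $\gamma$, with the following property. For $n\ge n_0$, $R>0$, and each of the cases below, there is a convex $f$ whose unique minimizer $w^\star$ has norm $R$:*

*(a) given $G$, the function $f$ is $G$-Lipschitz and does not depend on $\mu$;*

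*(b) given $L$ and $\mu\le\gamma R/(4\sqrt n)$, the function $f$ is $L$-smooth and $C\Gamma$-Lipschitz.*

*Run (1) on $F=f$ from $w^{(0)}=0$, with any $h$ and any $\alpha$-sparse strategy, for $T\le\exp\big(\mu/(Ch\Gamma\sqrt n)\big)$ iterations. With probability at least $1-3n\exp(-R/(Ch\Gamma n))$, every $w$ in the convex hull of the iterates satisfies*

$$
f(w)-f(w^\star)\ge(\alpha-\gamma)\,\Gamma R .
$$

*With Bernoulli masks and sufficiently small $h$, moreover, $f(w^{(t)})\to+\infty$ almost surely.*

To compare the two theorems, let $h\to0$ with $T=\lceil h^{-2}\rceil$, and take $\mu\sqrt n\ll R$. The optimal worst-case error is then $(\alpha+o(1))\Gamma R$ as $n\to\infty$, and Bernoulli masks attain it. The last sentence of Theorem 2 shows that the best iterate in Theorem 1 cannot be replaced by the last one.

The learning rate does not have to be extremely small. The usual dense tuning for accuracy $\epsilon$ is $h\asymp\epsilon/(nG^2)$ and $\mu\asymp\epsilon/(G\sqrt n)$, for which $\mu/(hG\sqrt n)\asymp1$. Reducing $h$ by a logarithmic factor already makes the barrier last for any prescribed polynomial time.

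In the smooth case, dense SZO reaches error $\epsilon$ with $\mu\asymp\sqrt{\epsilon/(Ln)}$. Sparse SZO with a small learning rate needs $\mu\lesssim\epsilon/(\alpha LR\sqrt n)$ as well. This condition involves the full dimension $n$, however small the masks are.

For nonconvex objectives we measure progress by $\|\nabla f_\mu\|$, following [10].

**Theorem 3.** *(i) Let $f$ be $L$-smooth with $f_\mu(w^{(0)})-\inf f\le\Delta$. With Bernoulli masks,*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f_\mu(w^{(t)})\|^2\le\alpha G^2+\frac{2\Delta}{hT}+LhV .
$$

*(ii) Let $0<\gamma<\sqrt\alpha$. There are $c>0$ and $n_0$, depending only on $\alpha$ and $\gamma$, with the following property. For $n\ge n_0$ and all $G,\mu>0$, there is a smooth $G$-Lipschitz $f$ with $f_\mu(0)-\inf f\le3G\mu$. Run (1) on $F=f$ from $0$, with any $h$, any $T$, and any $\alpha$-sparse strategy. With probability at least $1-(hTG/\mu)e^{-cn}$,*

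$$
\min\big\{\|\nabla f(w^{(t)})\|,\|\nabla f_\mu(w^{(t)})\|\big\}\ge(\sqrt\alpha-\gamma)G\quad\text{for all }t\le T .
$$

Taking $hT\approx n\mu/G$ and letting first $h\to0$ and then $n\to\infty$ shows that $\sqrt\alpha\,G$ is the best guarantee that holds regardless of $L$. Masking 1% of the weights thus costs a relative error of 1% on convex objectives and of 10% on nonconvex ones.

## 5 Algorithms for Sparse SZO Optimization without Bias

### 5.1 Masking strategies

By Theorems 2 and 3, a better rule for selecting coordinates cannot lower the worst-case error. The average mask size, which is the parameter in [11], does not determine this error either. A strategy that uses the full mask with probability $\rho$ and the empty mask otherwise has average size $\rho n$, but it is dense SZO with idle steps and pays no such price. The error comes from keeping every perturbation sparse.

### 5.2 Pruning or freezing the perturbation

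The experiments of [11] favor freezing masked weights over pruning them. Both variants prune the masked entries of the *perturbation*. Freezing these entries at random values restores the Gaussian distribution of the evaluation points. This is the dense shift of [3,4], shared here among many sparse perturbations so that it stays cheap.

**Algorithm 1** (one iteration, with $q=\lceil1/\rho\rceil$).

1. Draw a sample $x$ and a dense vector $z\sim\mathcal N(0,I)$.
2. For $j=1,\dots,q$, draw a Bernoulli mask $m$ and a Gaussian $u$. Let $g^j$ be the estimate in (1), evaluated at $w+\mu(\mathbf 1-m)\odot z$.
3. Update $w\leftarrow w-\frac h{q\rho}\sum_jg^j$.

**Proposition 1.** *Let $f$ be convex with a minimizer $w^\star$ such that $\|w^{(0)}-w^\star\|\le R$. The average $\bar w$ of the first $T$ iterates of Algorithm 1 satisfies*

$$
\mathbb Ef(\bar w)-f(w^\star)\le G\mu\sqrt n+\frac{R^2}{2hT}+\frac h2(2\rho n+7)G^2 .
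$$

For every $\rho\ge1/n$, accuracy $\epsilon\le GR$ therefore takes $O(nG^2R^2/\epsilon^2)$ evaluations, as it does for dense SZO [14]. On average, only $O(\rho n)$ coordinates are rewritten per evaluation.

## 6 Conclusion

Sparse perturbations change the points that SZO optimization can reach. We determined the worst-case effect exactly: it is linear in the sparsity for convex objectives and proportional to its square root for nonconvex ones. Adaptive masks cannot reduce it, while a shared dense offset removes it for convex objectives. Two cases remain open. One is the constant for smooth nonconvex objectives in terms of $L$. The other is the accuracy on convex objectives at learning rates too large for Theorem 2 to apply.

## Appendix

### A Notation

We write $\mathbf 1$ for the all-ones vector and $t_+=\max(t,0)$. We use the following facts [1,2].

- For standard Gaussian $u$ and Lipschitz $H$, we have $\mathbb E[u_iH]=\mathbb E[\partial_iH]$ and $\operatorname{Var}H\le\mathbb E\|\nabla H\|^2$ (Poincaré). If $H$ is 1-Lipschitz, then $\mathbb P(|H-\mathbb EH|>t)\le2e^{-t^2/2}$.
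- A sum of at most $n$ independent $[0,1]$-valued variables exceeds its mean by $t$ or more with probability at most $e^{-2t^2/n}$ (Hoeffding).
- A nonnegative supermartingale started at $y$ reaches the level $K$ with probability at most $y/K$ (maximal inequality).

### B Proof for Lemma 1

Fix $m$. By the symmetry of $u$, we have $\mathbb Eg_i=m_i\mathbb E[u_if(w+\mu\bar u)]/\mu$. Integration by parts in $u_i$ gives the first claim.

Now fix $x$ as well and write $g=D\bar u$. As a function of the $|m|$ active entries of $u$, the quotient $D$ is odd and $G$-Lipschitz. Integration by parts gives

$$
\mathbb E[D^2\|\bar u\|^2]=|m|\,\mathbb ED^2+2\mathbb E[D\langle\bar u,\nabla D\rangle]\le|m|\,\mathbb ED^2+\tfrac12\mathbb E[D^2\|\bar u\|^2]+2\mathbb E\|\nabla D\|^2 .
$$

Since $\mathbb ED=0$, the Poincaré inequality gives $\mathbb ED^2\le\mathbb E\|\nabla D\|^2$. The vector $\nabla D$ is the average of the active gradients of $F$ at $w\pm\mu\bar u$. Hence

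$$
\mathbb E\|g\|^2\le(2|m|+4)\sum_{i:\,m_i=1}\mathbb E\big[\partial_iF(w+\mu\bar u,x)^2\big]\le(2|m|+4)G^2. \tag{2}
$$

Both $D/G$ and $u_i$ have tails bounded by $2e^{-t^2/2}$, so their moments of order $2k$ are at most $2^{k+1}k!$. By Cauchy–Schwarz, $\mathbb E|g_i/G|^k\le2^{k+1}k!$. The terms of order $k\ge2$ in the exponential series therefore sum to at most $2\sum_{k\ge2}(2\lambda)^k\le16\lambda^2$. Averaging over $x$ completes the proof. ∎

### C Proof for Lemma 2

Let $\psi_i(s)$ be the expectation of $\partial_if(w+\mu\bar u)$ when $\bar u_i$ is replaced by the number $s$. Put $a_i=\mathbb E\psi_i(u_i)$ and $b_i=\psi_i(0)$. The entries of $\bar u$ are independent, so Lemma 1 gives

$$
\mathbb Eg=\rho a,\qquad\nabla f_\mu=\rho a+\alpha b. \tag{3}
$$

By Jensen's inequality,

$$
G^2\ge\mathbb E\|\nabla f(w+\mu\bar u)\|^2\ge\sum_i\big(\rho\,\mathbb E\psi_i(u_i)^2+\alpha b_i^2\big). \tag{4}
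$$

(a) By convexity, $\psi_i$ is nondecreasing, so $b_i$ is a median of $Y=\psi_i(u_i)$. A median minimizes the mean absolute deviation. Therefore

$$
|a_i-b_i|\le\mathbb E|Y-b_i|\le\mathbb E|Y-a_i|\le(\operatorname{Var}Y)^{1/2}\le(\mathbb EY^2)^{1/2}.
$$

Inserting this in (4) gives

$$
G^2\ge\rho\|a-b\|^2+\alpha\|b\|^2=\|b-\rho a\|^2+\rho\alpha\|a\|^2 .
$$

The claim follows because $\nabla f_\mu-(1+\alpha)\mathbb Eg=\alpha(b-\rho a)$ by (3).

(b) Here $\psi_i$ is nondecreasing and $L\mu$-Lipschitz, so $-L\mu(-s)_+\le\psi_i(s)-\psi_i(0)\le L\mu s_+$. Taking expectations gives $|a_i-b_i|\le L\mu/\sqrt{2\pi}$. The claim follows because $\nabla f_\mu-\rho^{-1}\mathbb Eg=\alpha(b-a)$.

(c) By (3) and (4), $\|\nabla f_\mu-\mathbb Eg\|^2=\alpha^2\|b\|^2\le\alpha G^2$. ∎

### D Proof for Theorem 1

Since $\mathbb E\bar u=0$, we have $f_\mu\ge f$. The difference $f_\mu-f$ is at most $G\mu\sqrt n$ in case (a) and at most $L\mu^2n/2$ in case (b). In both cases it is at most $2\Gamma\mu\sqrt n$. Convexity of $f_\mu$ and Lemma 2 give

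$$
\kappa\langle\mathbb Eg(w),w-w^\star\rangle\ge f(w)-f(w^\star)-2\Gamma\mu\sqrt n-\alpha\Gamma\|w-w^\star\| .
$$

Let $E$ be the left side of the theorem and $r_t^2=\mathbb E\|w^{(t)}-w^\star\|^2$. Expanding the square in (1) yields, for $t<T$,

$$
r_{t+1}^2\le r_t^2-\frac{2h}\kappa\big(E-2\Gamma\mu\sqrt n-\alpha\Gamma r_t\big)+h^2V .
$$

Suppose that $E$ exceeds the stated bound. Then $r_t\le R$ implies $r_{t+1}^2<r_t^2-R^2/T$. Induction from $r_0\le R$ gives $r_T^2<0$, a contradiction. ∎

### E Proof for Theorem 2

**The function.** Let $\sigma(s)=1_{\{s>0\}}$ in case (a), and $\sigma(s)=\min(s_+/B,1)$ in case (b). For constants $A,B,\eta$ fixed below, with $\eta<1$, put

$$
\ell(y)=\int_0^y\sigma(s/\mu)\,ds,\qquad c_0=\mathbb E\sigma(u_1)\le\tfrac12,\qquad c_-=\rho c_0+\eta,\qquad c_+=c_0-3\eta,
$$

$$
f(w)=A\min_{\tau\le r}\Big[\sum_i\ell(w_i-\tau)+c_-n\tau-c_+\sum_iw_i\Big]. \tag{5}
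$$

We choose the constants so that the slope $S:=A\sqrt n\,(c_+-c_-)=A\sqrt n\,(\alpha c_0-4\eta)$ is at least $(\alpha-\gamma/2)\Gamma$.

- In case (a), $\ell(y)=y_+$ and $c_0=1/2$. Take $\eta=\gamma/28$ and $A=G/(\sqrt n(1-c_+))$. Then $S=G(\alpha-8\eta)/(1+6\eta)\ge(\alpha-14\eta)G$.
- In case (b), $Bc_0=(2\pi)^{-1/2}-\mathbb E(u_1-B)_+$. Take $A=LB\mu$. Then $S\ge\Gamma\big[\alpha-\sqrt{2\pi}\,(\mathbb E(u_1-B)_++4\eta B)\big]$. Choose first $B$ large and then $\eta$ small, both depending only on $\gamma$.

In both cases $0<c_-<c_+<1/2$, and $A\sqrt n/\Gamma$ is bounded in terms of $\gamma$.

The bracket in (5) is jointly convex and tends to infinity as $\tau\to-\infty$. Thus the minimum is attained and $f$ is convex. The derivatives of the bracket in $w_i$ lie in $[-c_+,1-c_+]$, so $f$ is $A\sqrt n(1-c_+)$-Lipschitz. In case (b), $A\ell'$ is $L$-Lipschitz. Then $f-\frac L2\|\cdot\|^2$ is an infimum of concave functions, so the convex function $f$ is $L$-smooth.

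The bracket can be rewritten as

$$
\sum_i\big[\ell(w_i-\tau)-c_+(w_i-\tau)\big]-(c_+-c_-)n\tau .
$$

The function $\ell(y)-c_+y$ has a unique minimizer $y_0$. It equals $0$ in case (a) and $c_+B\mu\le\mu$ in case (b). Hence $w^\star=(r+y_0)\mathbf 1$ is the unique minimizer of $f$, and we set $r=R/\sqrt n-y_0$.

Let $M(w)=\max_iw_i$. The bracket in (5) is strictly increasing for $\tau\ge M(w)$, so every optimal $\tau$ is at most $M(w)$. The rewritten form then gives

$$
f(w)-f(w^\star)\ge S\sqrt n\,(r-M(w))\ge S\big((1-\gamma/4)R-\sqrt n\,M(w)\big). \tag{6}
$$

It remains to show that the largest weight cannot grow.

**Weights near the top are pushed down.** Condition on the past and on the vector $p$ selected by the strategy. Let $w$ be the current iterate and $M=M(w)$. Call $i$ *high* if $w_i\ge M-\eta\mu$. For $p_i>0$ we claim that

$$
\mathbb E[g_i\mid m_i=1]\ge A\eta\ \text{ if $i$ is high},\qquad\mathbb E[g_i\mid m_i=1]\ge-A\ \text{ in any case}. \tag{7}
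$$

The second bound follows from Lemma 1 and $\partial_if\ge-Ac_+$. For the first, consider the event

$$
\mathcal E=\Big\{1+\sum_{l\ne i}m_l\sigma(u_l)<c_-n\Big\}.
$$

It is independent of $(m_i,u_i)$. The sum has mean at most $\rho nc_0=(c_--\eta)n$, so Hoeffding's inequality gives $\mathbb P(\mathcal E)\ge1-\eta$ for $n\ge n_0$.

Let $y=w+\mu\bar u$. For $\tau>M$ we have $\sigma((y_l-\tau)/\mu)\le m_l\sigma(u_l)$ for every $l$. On $\mathcal E$, the bracket for $f(y)$ is therefore strictly increasing in $\tau>M$, whatever the value of $u_i$. The minimum may thus be restricted to $\tau\le\min(r,M)$.

For each such $\tau$, the function $\ell(y_i-\tau)-\ell(y_i-M)$ is nondecreasing in $y_i$. A minimum of nondecreasing functions is nondecreasing. So on $\mathcal E$, for almost every $u_i$,

$$
\partial_if(y)\ge A\big[\sigma((y_i-M)/\mu)-c_+\big]\ge A\big[\sigma(u_i-\eta)-c_+\big].
$$

The laws of $u_i$ and $u_i-\eta$ have total variation distance at most $\eta$, so $\mathbb E\sigma(u_i-\eta)\ge c_0-\eta$. Off $\mathcal E$ we use $\partial_if\ge-Ac_+$. Lemma 1 now gives

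$$
\mathbb E[g_i\mid m_i=1]\ge A\big[(1-\eta)(c_0-\eta)-c_+\big]\ge A\eta,
$$

which proves (7).

**The barrier.** Put

$$
\lambda=\frac\eta{32\sqrt n},\qquad\theta=\frac{hA\sqrt n}\lambda,\qquad\omega=e^{-\eta\mu/\theta},\qquad\Phi_t=\sum_ie^{w_i^{(t)}/\theta}.
$$

One iteration multiplies the $i$-th term of $\Phi_t$ by $\exp(-\lambda g_i/(A\sqrt n))$. This factor is $1$ if $m_i=0$. Given $m_i=1$, apply (7) and Lemma 1 with the Lipschitz constant $A\sqrt n$. The expected factor is at most $1-16\lambda^2$ if $i$ is high, and at most $1+\lambda/\sqrt n+16\lambda^2\le1+1/n$ otherwise. Each term that is not high is at most $\omega\Phi_t$. Hence

$$
\mathbb E[\Phi_{t+1}\mid\text{past}]\le(1+\omega)\Phi_t .
$$

So $\Phi_t/(1+\omega)^t$ is a nonnegative supermartingale started at $n$. For $T\le1/\omega$ we have $(1+\omega)^T<3$, and the maximal inequality gives

$$
\mathbb P\Big(\max_{t\le T}M(w^{(t)})\ge\frac{\gamma R}{4\sqrt n}\Big)\le3n\exp\Big(-\frac{\gamma R}{4\theta\sqrt n}\Big).
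$$

Outside this event, convexity of $M$ and (6) give $f(w)-f(w^\star)\ge S(1-\gamma/2)R\ge(\alpha-\gamma)\Gamma R$ on the convex hull of the iterates. Since $\theta/(h\Gamma\sqrt n)$ is bounded in terms of $\gamma$, the stated horizon and probability follow for a suitable $C$.

For Bernoulli masks we also keep the contribution of the high terms, whose sum is at least $(1-n\omega)\Phi_t$. This gives

$$
\mathbb E[\Phi_{t+1}\mid\text{past}]\le\big(1-16\rho\lambda^2(1-n\omega)+\omega\big)\Phi_t .
$$

As $h\to0$, we have $\omega\to0$ while $\lambda$ stays fixed, so the factor is eventually below $1$. Then $\sum_t\mathbb E\Phi_t<\infty$, and $M(w^{(t)})\to-\infty$ almost surely. By (6), $f(w^{(t)})\to\infty$. ∎

### F Proof for Theorem 3

**(i)** Lemma 2(c) gives $\langle\nabla f_\mu,\mathbb Eg\rangle\ge\frac12(\|\nabla f_\mu\|^2-\alpha G^2)$. Since $f_\mu$ is $L$-smooth,

$$
\mathbb Ef_\mu(w^{(t+1)})\le\mathbb Ef_\mu(w^{(t)})-\frac h2\big(\mathbb E\|\nabla f_\mu(w^{(t)})\|^2-\alpha G^2\big)+\frac{Lh^2V}2 .
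$$

Sum over $t<T$ and use $f_\mu\ge\inf f$.

**(ii)** By rescaling we may take $G=\mu=1$, which replaces $h$ by $hG/\mu$. We construct a function that, near a typical evaluation point, depends only on the unperturbed coordinates. Let $\beta=\sqrt\alpha-\gamma/2$, and choose $\eta>0$ so that $\beta':=\min(\sqrt{\alpha-3\eta},\,1-2\eta)>\beta$. Throughout, $n$ is large in terms of $\alpha$ and $\gamma$.

**Typical perturbations.** Let $K$ be the set of vectors $v$ such that

1. at least $(\alpha-\eta)n$ entries are zero;
2. at most $2\eta n$ nonzero entries have modulus at most $2\eta$;
3. $|\sum_iv_i|\le\eta^2n$;
4. no nonzero entry has modulus below $\zeta$, a number fixed next.

Note that $K=-K$ and $0\in K$. By Hoeffding's inequality and the Gaussian tail bound, there is $c_1>0$ such that, for every admissible $p$, the vector $\bar u$ satisfies conditions 1, 2 and $|\sum_i\bar u_i|\le\eta^2n/2$ with probability at least $1-e^{-c_1n}$. Set $\zeta=e^{-c_1n/6}$. On this event, zeroing the entries of modulus below $\zeta$ moves $\bar u$ into $K$. Off the event, we use $\operatorname{dist}(\bar u,K)\le\|u\|$ and Cauchy–Schwarz. Thus

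$$
\mathbb E\operatorname{dist}(\bar u,K)^2\le n\zeta^3+\sqrt3\,ne^{-c_1n/2}\le3n\zeta^3,\qquad\mathbb P(\bar u\notin K)\le e^{-c_1n}+n\zeta. \tag{8}
$$

For $v,v'\in K$ and $s\in\mathbb R$ we have

$$
\|v-v'+s\mathbf 1\|\ge\beta'\sqrt n\,|s|. \tag{9}
$$

Indeed, if $|s|\le\eta$, at least $(\alpha-3\eta)n$ indices have $v_i=0$ and either $v_i'=0$ or $|v_i'|>2\eta$. Each contributes at least $s^2$ to the squared norm. If $|s|>\eta$, project onto $\mathbf 1/\sqrt n$ and use condition 3.

**The function.** For each zero set $I$ that occurs in $K$, let

$$
U_I=\{v+s\mathbf 1:\ v\in K\text{ has zero set }I,\ s\in\mathbb R\},\qquad\varphi_I(y)=-\frac{\beta\sqrt n}{|I|}\sum_{i\in I}y_i .
$$

The linear function $\varphi_I$ is 1-Lipschitz by condition 1, and $\varphi_I(v+s\mathbf 1)=-\beta\sqrt n\,s$ on $U_I$. For $y\in U_I$ and $y'\in U_J$ with $I\ne J$, inequality (9) and condition 4 give

$$
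|\varphi_I(y)-\varphi_J(y')|\le\frac\beta{\beta'}\|y-y'\|,\qquad\zeta\le\Big(1+\frac1{\beta'}\Big)\|y-y'\| .
$$

Put $\delta=\zeta(1-\beta/\beta')/(4+4/\beta')$. Then $|\varphi_I(y)-\varphi_J(y')|\le\|y-y'\|-4\delta$. Consequently the open $\delta$-neighborhoods of the sets $U_I$ are disjoint, and the function $\varphi$ that equals $\varphi_I$ on the neighborhood of $U_I$ is 1-Lipschitz on their union $N$.

Extend $\varphi$ to $\mathbb R^n$ by $w\mapsto\inf_{y\in N}(\varphi(y)+\|w-y\|)$. Convolve the extension with a smooth even probability density supported in the ball of radius $\delta/2$, and call the result $f_1$. It is 1-Lipschitz and has a Lipschitz gradient. Both operations preserve the behavior of $\varphi$ under shifts along $\mathbf 1$, and the convolution preserves linear functions. Therefore $f_1(w+s\mathbf 1)=f_1(w)-\beta\sqrt n\,s$ everywhere, and

$$
f_1(w\pm v)=\varphi_I(w)\qquad\text{if }\|w\|<\delta/2\text{ and }v\in K\text{ has zero set }I. \tag{10}
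$$

Let $f=\chi\circ f_1$, where $\chi(0)=0$ and $\chi'(s)=\min(1,(s+2)_+)$. Then $f$ is smooth and 1-Lipschitz, it vanishes on $K$, and $f\ge-3/2$. By (8), $f_\mu(0)-\inf f\le3$.

**The iterates.** Let $\|w\|<\delta/2$. By (10), the difference quotient in (1) vanishes for $\bar u\in K$. It is 1-Lipschitz in $\bar u$, so $\|g\|\le\operatorname{dist}(\bar u,K)\|u\|$. By (8) and Cauchy–Schwarz, $\mathbb E\|g\|\le\sqrt3\,n\zeta^{3/2}$.

Apply Markov's inequality to the length of the path up to its first exit from this ball. The probability of an exit within $T$ steps is at most $2\sqrt3\,hTn\zeta^{3/2}/\delta\le hTe^{-cn}$ for a suitable $c>0$.

Finally, $\langle\nabla f,\mathbf 1/\sqrt n\rangle=-\beta\chi'(f_1)\le0$ everywhere. By (10), it equals $-\beta$ at $w+v$ whenever $\|w\|<\delta/2$ and $v\in K$. Inside the ball we therefore have $\|\nabla f(w)\|\ge\beta$ and, by (8), $\|\nabla f_\mu(w)\|\ge\beta\,\mathbb P(\bar u\in K)\ge\sqrt\alpha-\gamma$. ∎

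### G Proof for Proposition 1

The vector $\xi=(\mathbf 1-m)\odot z+m\odot u$ is standard Gaussian and independent of $m$. By Lemma 1, the direction $\hat g=(q\rho)^{-1}\sum_jg^j$ has mean $\nabla\tilde f(w)$, where $\tilde f(w)=\mathbb Ef(w+\mu\xi)$ is convex and $0\le\tilde f-f\le G\mu\sqrt n$.

Given $(z,x)$, the $g^j$ are independent and identically distributed. Since $q\rho\ge1$,

$$
\mathbb E\|\hat g\|^2\le\rho^{-2}\,\mathbb E\big\|\mathbb E[g^1\mid z,x]\big\|^2+\rho^{-1}\,\mathbb E\|g^1\|^2 .
$$

The $i$-th entry of $\rho^{-1}\mathbb E[g^1\mid z,x]$ is $\mathbb E[\partial_iF(w+\mu\xi,x)\mid z,x,m_i=1]$. By Jensen's inequality and the independence of $\xi$ and $m$, the first term is at most $G^2$. By (2), the same independence, and $\mathbb E[(2|m|+4)m_i]\le\rho(2\rho n+6)$, the second term is at most $(2\rho n+6)G^2$. Hence

$$
\mathbb E\|w^{(t+1)}-w^\star\|^2\le\mathbb E\|w^{(t)}-w^\star\|^2-2h\,\mathbb E\big[\tilde f(w^{(t)})-\tilde f(w^\star)\big]+h^2(2\rho n+7)G^2 .
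$$

Summing over $t<T$ and using convexity proves the claim. ∎
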